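\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,enumitem}
\usepackage[colorlinks]{hyperref}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\C}{\mathbb C}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\eps}{\varepsilon}
\newcommand{\spec}{\operatorname{spec}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\ket}[1]{\lvert #1\rangle}
\newcommand{\bra}[1]{\langle #1\rvert}
\newcommand{\kF}{\kappa_{\mathrm F}}
\newcommand{\kop}{\kappa_{\mathrm{op}}}
\newcommand{\cH}{\mathcal H_\kappa}
\newcommand{\cS}{\mathcal S_\kappa}
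\newcommand{\cK}{\mathcal K_\kappa}
\newcommand{\cV}{\mathcal V}
\newcommand{\sR}{\mathsf R}
\newcommand{\sK}{\mathsf K}

\title{Quadratic and Cubic Lower Bounds for\\ Dimension-Free Quantum Sylvester Solvers}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We prove lower bounds for block-encoding the solution of a non-normal Sylvester equation $AX+XB=C$ from block-encodings of $n\times n$ inputs of norm at most $1/2$. Let $\beta$ be the output normalization, $q_A,q_B,q_C$ the query counts, and $\kappa$ a promised conditioning bound. The lower bounds apply to every circuit that knows only the promise and has $q_A+q_B\le\sqrt n/\kappa^3$. For half-plane-separated inputs whose imaginary-axis resolvents and resolvent overlap are at most $\kappa$, error at most $1$ requires $\beta q_C\ge\kappa^{2-o(1)}$. With $q_C=O(1)$, the sign-embedding algorithm of Wang and Liu achieves $\beta=O(\kappa)$ on these inputs when it is given their resolvent profile, and $\beta=O(\kappa^2)$ otherwise. The second exponent is therefore optimal. If one promises only that the inverse Sylvester operator has norm at most $\kappa$ in both the operator and Frobenius norms, error at most $1/\kappa$ requires $\beta q_C\ge\kappa^{3-o(1)}$, although $\norm X\le\kappa$. Under the Frobenius promise alone, the same error also requires $\beta\ge\kappa^{2-o(1)}$ and $\beta q_A,\beta q_B\ge\kappa^{4-o(1)}$. Each of these exponents is attained by an algorithm whose query counts are independent of $n$.
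\end{abstract}

\tableofcontents

\section{Introduction}
The Sylvester equation
\begin{equation}\label{eq:syl}
AX+XB=C
\end{equation}
is a basic problem of control theory and matrix computation. An operator-output quantum algorithm for it receives block-encodings of $A,B,C$ and produces a unitary with a block close to $X/\beta$. Later uses of this unitary pay for the normalization $\beta$ through amplitude amplification. The cost of each input oracle is therefore measured by the product of $\beta$ and the number of queries to it.

Somma, Low, Berry, and Babbush \cite{SLBB} obtained a normalization nearly linear in the condition number, with one query to $C$, when the vectorized equation is normal or has a positive Hermitian part. Wang and Liu \cite{WL} used a matrix-sign embedding to treat non-normal $A$ and $-B$ with spectra in opposite half-planes, again with $O(1)$ queries to $C$. A uniform resolvent bound gives them a quadratic normalization. Their nodewise rebalancing improves this to a discretization of the overlap integral
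\begin{equation}\label{eq:overlap}
\Theta(A,B):=\frac1{2\pi}\int_\R\norm{(A-itI)^{-1}}\,\norm{(B+itI)^{-1}}\,dt.
\end{equation}
Rebalancing requires a \emph{profile}, which is a classical table of resolvent bounds at all quadrature nodes.

One might expect a better algorithm to need only a bound on $\Theta$, or only a bound on the condition number. We show that, in large dimension, such an algorithm must lose one power of the conditioning parameter in the first case and two powers in the second.

\subsection{Tree embeddings}
The hard instances encode two subtrees of a fixed tree, one in $A$ and one in $B$. The subtrees share exactly one root-to-leaf path. The nodes correspond to nested discs in the complex plane, and each node of a subtree contributes an eigenvalue in its disc. The two spectra come close only along the shared path, so the equation is well conditioned. Each leaf also carries a sign, and one entry of $X$ is proportional to the product of the two signs at the shared leaf.

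We hide the two tree matrices in random diagonal blocks of large matrices and differentiate the circuit at $C=0$. The derivative has one term for each query to $C$. The state entering that query is almost independent of $A$. The state obtained by running backwards from the output is almost independent of $B$. The circuit therefore expresses the product of the two signs through inner products of vectors that depend on one subtree each. A Parseval argument shows that this loses a factor close to the number of leaves.

At resolution $1/\kappa$, there is room for $\kappa^{1-o(1)}$ leaves along the imaginary axis and for $\kappa^{2-o(1)}$ leaves in the plane. These counts are the two losses.

\subsection{Main results}
All inputs are $n\times n$ matrices of norm at most $1/2$, and $\eps$ is the absolute operator-norm error in $X$. The lower bounds concern a single circuit that works throughout a promise class and satisfies $q_A+q_B\le\sqrt n/\kappa^3$. For large $n$, this includes every algorithm whose query counts are independent of $n$ or polylogarithmic in $n$. Gates and ancillas are unrestricted.

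\begin{enumerate}[leftmargin=2em,label=(\arabic*)]
\item \textbf{Half-plane separation with small overlap.}
Suppose $A$ and $B$ have spectra in the open right half-plane, and that their imaginary-axis resolvents and $\Theta(A,B)$ are at most $\kappa$. For $\eps\le1$, Theorem~\ref{thm:lower}(a) gives
\[
\beta q_C\ge\kappa^{2-o(1)}.
\]
With $q_C=O(1)$, the algorithm of \cite{WL} has $\beta=O(\kappa)$ when the profile is supplied and $\beta=O(\kappa^2)$ when it is not. Almost the entire gain from rebalancing thus depends on knowing the profile.

\item \textbf{Bounded separation.}
Suppose the map $C\mapsto X$ has norm at most $\kappa$ in both the operator and Frobenius norms. For $\eps\le1/\kappa$, Theorem~\ref{thm:lower}(b) gives
\[
\beta q_C\ge\kappa^{3-o(1)}.
\]
In particular, the natural normalization $\beta=O(\kappa)$ costs $\kappa^{2-o(1)}$ queries.

\item \textbf{Bounded Kronecker condition number.}
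Suppose only the Frobenius bound is promised, as in \cite{SLBB}. For $\eps\le1/\kappa$, Theorem~\ref{thm:lower}(c) gives
\[
\beta\ge\kappa^{2-o(1)},\qquad
q_C\ge\frac{\kappa^{3-o(1)}}{\beta},\qquad
q_A,q_B\ge\frac{\kappa^{4-o(1)}}{\beta}.
\]
Corollary~\ref{cor:tradeoff} attains the three query exponents simultaneously, for every $\beta$ between a constant multiple of $\kappa^2\log\kappa$ and $\kappa^3$.
\end{enumerate}

\begin{table}[ht]
\centering
\caption{Worst-case costs up to factors $\kappa^{o(1)}$, for circuits with $q_A+q_B\le\sqrt n/\kappa^3$ in large dimension and errors that are at least inverse polynomial in $\kappa$.}
\medskip
\begin{tabular}{lcccc}
\toprule
Promise & Error & Largest $\norm X$ & Least $\beta q_C$ & Least $\beta q_A$\\
\midrule
Half-plane and overlap, $\cH$ & $\eps\le1$ & $\kappa$ & $\kappa^2$ & at most $\kappa^3$\\
Separation in both norms, $\cS$ & $\eps\le1/\kappa$ & $\kappa$ & $\kappa^3$ & at most $\kappa^4$\\
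Kronecker conditioning, $\cK$ & $\eps\le1/\kappa$ & $\kappa^2$ & $\kappa^3$ & $\kappa^4$\\
\bottomrule
\end{tabular}
\end{table}

\subsection{Relation to prior work}
The closest works are \cite{WL} and \cite{SLBB}. The former lists efficient estimation of nodewise profiles as an open problem. Result (1) rules out any dimension-free substitute for the profile that keeps both the overlap normalization and $q_C=O(1)$. The latter leaves open the general invertible case and tight lower bounds. Result (3) settles the exponents of both questions at inverse-polynomial error. It also shows that the estimate $\norm X\le\kappa\norm C$ noted in \cite{SLBB} does not extend to all non-normal pairs.

Dalzell and Su \cite{DS} reduce the normalization of oblique spectral projectors under a spectral-set hypothesis and apply this to Sylvester equations. Their method queries the augmented matrix, and hence $C$, a number of times nearly linear in the inverse gap. Wang, Wang, Li, Liu, and Ji \cite{WWLLJ} prove lower bounds for Riccati problems by a hybrid argument for smooth families of block-encodings. In (1) and (2), $X$ is $\kappa$-Lipschitz in $C$, so comparing two right-hand sides in this way gives only $\beta q_C=\Omega(\kappa)$. We know of no earlier superlinear lower bound on $\beta q_C$ in these regimes.

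The proof borrows several established ideas. The hidden blocks are handled by the hybrid argument of \cite{BBBV}. Bounding correlations with inner products is the factorization-norm method of communication complexity \cite{LS}. Inputs with a unique intersection are standard in lower bounds for set disjointness \cite{Raz}. The matching algorithm combines Varah's pseudospectral separation \cite{Varah} with a $\bar\partial$-integral in the spirit of the Helffer--Sj\"ostrand formula \cite{HS}. The main new ingredient is the tree construction, which fits a very large disjointness instance into a well-conditioned equation.

\subsection{Organization}
Section~\ref{sec:model} defines the promise classes and the circuit model. Section~\ref{sec:tree} constructs the hard matrices. Section~\ref{sec:factor} proves the factorization bound for circuits, and Section~\ref{sec:lower} deduces the lower bounds. Section~\ref{sec:upper} gives the matching algorithms, and Section~\ref{sec:discussion} records limitations and open questions.

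\section{Model and primitives}\label{sec:model}
\subsection{Norms and three regimes}
Unmarked norms are operator norms. Inputs satisfy $\norm A,\norm B,\norm C\le1/2$. Let $\kop(A,B)$ and $\kF(A,B)$ be the norms of the solution map $C\mapsto X$ with respect to the operator and Frobenius norms. Thus $1/\kop$ is the separation used in \cite{WL}, and $\kF=\norm{(I\otimes A+B^{\top}\otimes I)^{-1}}$ is the parameter used in \cite{SLBB}.

\begin{definition}[Promise classes]
Let $\kappa\ge2$. The class $\cK$ consists of the pairs $(A,B)$ with $\kF\le\kappa$. The class $\cS$ consists of those with $\kF\le\kappa$ and $\kop\le\kappa$. The class $\cH$ consists of those for which $\spec A$ and $\spec B$ lie in the open right half-plane and
\[
\sup_{t\in\R}\norm{(A-itI)^{-1}}\le\kappa,\qquad
\sup_{t\in\R}\norm{(B+itI)^{-1}}\le\kappa,\qquad
\Theta(A,B)\le\kappa.
\]
\end{definition}

Equation \eqref{eq:syl} gives $(z-A)^{-1}C(z+B)^{-1}=(z-A)^{-1}X-X(z+B)^{-1}$. If a cycle $\Gamma$ winds once around each eigenvalue of $A$ and around no eigenvalue of $-B$, integration gives Rosenblum's formula \cite{Ros},
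\begin{equation}\label{eq:contour}
X=\frac1{2\pi i}\oint_\Gamma(z-A)^{-1}C(z+B)^{-1}\,dz.
\end{equation}
For a pair in $\cH$, the cycle can be moved to the imaginary axis. Hence $\cH\subseteq\cS\subseteq\cK$.

\subsection{Solvers}
A unit block-encoding of a matrix is a unitary whose block with all ancillas in the zero state equals that matrix. A query is one use of a given unitary or its adjoint, possibly controlled.

\begin{definition}[Solver]
A \emph{solver} for a class, in dimension $n$, with normalization $\beta$ and error $\eps$, is a unitary query circuit $V$ with the following property. For every $(A,B)$ in the class, every $C$ with $\norm C\le1/2$, and all unit block-encodings $U_A,U_B,U_C$ with two ancilla qubits,
\[
\norm{X-\beta(\bra0\otimes I)V(\ket0\otimes I)}\le\eps.
\]
The other gates may depend on the class, $n$, $\beta$, and $\eps$, but not on the inputs. The integers $q_A,q_B,q_C\ge1$ bound the numbers of queries.
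\end{definition}

Restricting the input encodings to two ancillas makes the lower bounds stronger. The algorithms of Section~\ref{sec:upper} accept any number. The notation $\widetilde O$ hides powers of $\log(\kappa/\eps)$.

\subsection{Primitives}
We use the following published results. The lower bounds need only the first.
\begin{enumerate}[leftmargin=3em,label=(P\arabic*)]
\item \emph{Videnskii's inequality} \cite[Section 5.1]{BE}. If $f$ is a trigonometric polynomial of degree at most $q$ and $0<\omega<\pi$, then
\[
|f'(0)|\le\frac{q}{\sin(\omega/2)}\max_{|\delta|\le\omega}|f(\delta)|.
\]
The complex case follows from the real case by multiplying by a phase and taking real parts.
\item \emph{Gaussian approximation} \cite[Theorem 4.1]{SV}. For $t\ge0$ and $0<\eta<1/2$, some even real polynomial of degree $O(\sqrt{t\log(1/\eta)}+\log(1/\eta))$ is within $\eta$ of $e^{-tx^2}$ on $[-2,2]$.
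\item \emph{Singular value transformation and amplification} \cite{GSLW}. A real polynomial of definite parity and degree $\Delta$, bounded by one on $[-1,1]$, can be applied to the singular values of an encoded block with $O(\Delta)$ queries. If $g\ge1$ and the block has norm at most $1/(2g)$, then $g$ times the block can be encoded to error $\eta$ with $O(g\log(2g/\eta))$ queries.
\end{enumerate}

\section{Tree embedding of a disjointness problem}\label{sec:tree}
\subsection{Nested discs and tree matrices}
Fix $d\in\{1,2\}$ and an integer $L\ge2$. Put
\[
k=2^L,\qquad m=k^d,\qquad\theta=\frac1{100k},\qquad r_j=\theta^{j+1},\qquad r=r_L.
\]
In Sections~\ref{sec:tree}--\ref{sec:lower}, $f\lesssim g$ means $f\le k^cg$ for an absolute constant $c$, and $f\approx g$ means that both inequalities hold. In particular, $L$, $m$, $1/\theta$, and $100^L$ are all $\lesssim1$, and $1/r\approx k^L$.

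The alphabet is $i\{1,\dots,k\}$ for $d=1$ and $\{1,\dots,k\}+i\{1,\dots,k\}$ for $d=2$. Let $\cV$ be the $m$-ary tree of words of length at most $L$, with root $o$. Write $\hat v$ for the parent of $v$, write $w\preceq v$ if $w$ is a prefix of $v$, and put $r_v=r_{|v|}$. Define
\[
z_o=0,\qquad z_{v\xi}=z_v+8\theta r_v\xi,\qquad
\lambda_v^\pm=z_v\pm r_v,\qquad
\Delta_v=\{z:|z-z_v|\le3r_v\}.
\]
Sibling discs are disjoint, and $(8\sqrt2k+3)\theta<1/4$. Consequently,
\begin{equation}\label{eq:nested}
\Delta_w\subseteq\{z:|z-z_v|\le r_v/4\}\quad\text{if }v\prec w,
\qquad
\Delta_v\cap\Delta_w=\varnothing\quad\text{if $v,w$ are incomparable}.
\end{equation}

\begin{lemma}[Empty annuli]\label{lem:annulus}
If $r_v/2\le|z-z_v|\le2r_v$, then $|z-\lambda_w^\pm|\ge\max\{r_w/2,r_v/4\}$ for every $w\ne v$.
\end{lemma}
\begin{proof}
If $w\prec v$, then $|z-z_w|\le r_w/4$, so the distance is at least $3r_w/4$. Otherwise $z\notin\Delta_w$ by \eqref{eq:nested}, so the distance is at least $2r_w$. In this second case $\lambda_w^\pm$ lies within $r_v/4$ of $z_v$ or outside $\Delta_v$, so the distance is also at least $r_v/4$.
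\end{proof}

A \emph{label} $x=(s,\sigma)$ assigns a bit $s_v$ to each $v\ne o$ and a sign $\sigma_v\in\{\pm1\}$ to each leaf. Put $\sigma_v=1$ at internal nodes. The \emph{active subtree} $\cV_x$ consists of the nodes $v$ with $s_w=1$ whenever $o\prec w\preceq v$. Define two matrices on $\C^{\cV}$ by
\begin{equation}\label{eq:T}
T_x^\pm=\sum_{v\in\cV_x}\lambda_v^\pm\ket v\bra v
+\sum_{v\in\cV_x\setminus\{o\}}\sigma_vr_{\hat v}\ket{\hat v}\bra v
\ \pm\frac14\sum_{v\notin\cV_x}\ket v\bra v.
\end{equation}
The rows of the middle sum have disjoint supports, so its norm is at most $\sqrt m\,r_0\le1/100$. Since $|\lambda_v^\pm|\le r_0$, we have $\norm{T_x^\pm}\le1/4$.

\begin{lemma}[Resolvent of a tree matrix]\label{lem:res}
Fix a sign and write $T=T_x^\pm$ and $\lambda_w=\lambda_w^\pm$. If $z\notin\spec T$ and $|z-\lambda_w|\ge r_w/2$ for all $w\in\cV$, then
\[
\norm{(z-T)^{-1}}\lesssim\frac1{\dist(z,\spec T)}.
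\]
\end{lemma}
\begin{proof}
Write $(z-T)^{-1}=G\,(z-\operatorname{diag}T)^{-1}$. The finite Neumann series shows that $G$ has unit diagonal and that its other nonzero entries are
\begin{equation}\label{eq:G}
G_{uv}=\sigma_v\prod_{u\preceq w\prec v}\frac{r_w}{z-\lambda_w},\qquad u\prec v,\quad v\in\cV_x.
\end{equation}
It suffices to prove $\norm G\lesssim1$. Each factor has modulus at most $2$, so each absolute column sum is at most $(L+1)2^L$.

Let $S(u)$ be the absolute sum of row $u$. If $z\notin\Delta_u$, then $|z-\lambda_w|\ge r_u$ for all $w\succeq u$. There are at most $m^j$ nodes $j$ levels below $u$, so in this case
\[
S(u)\le\sum_{j=0}^Lm^j\theta^{j(j-1)/2}\le\sum_{j=0}^Lk^{j(5-j)/2}\le(L+1)k^3.
\]
For any $u$, we have $S(u)\le1+2\sum_{\hat v=u}S(v)$, and at most one child disc contains $z$. Following the chain of discs that contain $z$ gives
\[
S(u)\le2^{L+1}\bigl(1+2m(L+1)k^3\bigr)\lesssim1.
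\]
Finally, $\norm G^2$ is at most the product of the largest absolute row and column sums.
\end{proof}

\subsection{Conditioning bounds}
Two labels $x=(s,\sigma)$ and $y=(s',\sigma')$ \emph{meet at a leaf $u$} if $\cV_x\cap\cV_y$ is exactly the path $o=u_0,u_1,\dots,u_L=u$. Set
\[
A_x=T_x^+,\qquad B_y=-(T_y^-)^{\top},\qquad Z=\sum_{v\in\cV}\lambda_v^+\ket v\bra v.
\]
A \emph{padding} of a matrix is its direct sum with $\frac14I$ of any size, with the coordinates in any order. The two paddings below may have different sizes.

\begin{proposition}[Conditioning of the hard pairs]\label{prop:cond}
Let $B$ be a padding of $B_y$.
\begin{enumerate}[leftmargin=2em,label=(\alph*)]
\item If $x,y$ meet at a leaf and $A$ is a padding of $A_x$, then $\kF(A,B),\kop(A,B)\lesssim1/r$.
\item If also $d=1$, then $(A,B)\in\cH$ for some $\kappa\lesssim1/r$.
\item If $y$ is arbitrary and $A$ is a padding of a direct sum of copies of $Z$, then $\kF(A,B)\lesssim1/r$.
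\end{enumerate}
\end{proposition}
\begin{proof}
(a) Let $\Gamma$ consist of the following positively oriented circles:
\begin{itemize}[leftmargin=2em]
\item $|z-\lambda_v^+|=r_v/2$, for each $v$ on the shared path;
\item $|z-z_v|=2r_v$, for each $v\in\cV_x$ off the path whose parent is on the path;
\item $|z-1/4|=1/8$.
\end{itemize}
Among the points $\lambda_w^\pm$, a circle of the first kind encloses only $\lambda_v^+$, by Lemma~\ref{lem:annulus}. A circle of the second kind encloses exactly those with $w\succeq v$, and no such $w$ is in $\cV_y$. Thus $\Gamma$ is a valid cycle for \eqref{eq:contour}.

On the circle belonging to $v$, Lemma~\ref{lem:annulus} and a direct check for $w=v$ give the hypothesis of Lemma~\ref{lem:res} for both signs. They also show that the distance to both spectra is at least $r_v/4$. On the last circle, the hypothesis holds and the distances are at least $1/16$. There are at most $(L+1)(m+1)+1\lesssim1$ circles, so
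\[
\oint_\Gamma\norm{(z-A)^{-1}}\,\norm{(z+B)^{-1}}\,|dz|\lesssim1/r.
\]
By \eqref{eq:contour}, this bounds the solution map in both norms.

(b) For $d=1$, we have $\operatorname{Re}\lambda_v^\pm=\pm r_v$. Hence $A$ and $B$ have spectra in the right half-plane, and Lemma~\ref{lem:res} applies at every $z=it$. Put
\[
\rho_+(t)=\dist(it,\spec A),\qquad\rho_-(t)=\dist(it,\spec(-B)).
\]
Both are at least $r$, which gives the uniform resolvent bounds.

Let $E_j$ be the set of $t$ for which both distances are smaller than $r_j$. Then $E_L$ is empty. If $t\in E_j$, the two nearest eigenvalues belong to nodes of $\cV_x$ and $\cV_y$ of depth greater than $j$. The discs of their depth-$j$ ancestors both contain $it$. These ancestors therefore coincide and equal $u_j$. It follows that $E_j$ has measure at most $6r_j$.

On $E_j\setminus E_{j+1}$ we have $\rho_+\rho_-\ge r_{j+1}r$. On $[-1,1]\setminus E_0$ we have $\rho_+\rho_-\ge r_0r$, and for $|t|>1$ we have $\rho_\pm\ge|t|/2$. Hence
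\[
\Theta(A,B)\lesssim\int_\R\frac{dt}{\rho_+(t)\rho_-(t)}\le\frac{6L+2}{\theta r}+8\lesssim\frac1r.
\]

(c) Since $A$ is diagonal, $\kF(A,B)=\max_{z\in\spec A}\norm{(z+B)^{-1}}$. At $z=\lambda_v^+$, Lemma~\ref{lem:annulus} and $|\lambda_v^+-\lambda_v^-|=2r_v$ show that Lemma~\ref{lem:res} applies to $T_y^-$, with distance at least $r/4$. The same holds at $z=1/4$.
\end{proof}

\subsection{The root entry of the solution}
Let $P$ be the orthogonal projector onto the span of the leaves. Define $Y$, $X_0$, and $X_1$ by
\begin{equation}\label{eq:XY}
ZY+YB_y=I,\qquad A_xX_0+X_0B_y=P,\qquad A_xX_1+X_1B_y=PY.
\end{equation}
The matrix $X_0$ will be used for queries to $C$, and $X_1$ for queries to $A$.

\begin{lemma}[Root entry]\label{lem:entry}
There are numbers $\tau_{\nu,u}$, independent of the labels, with $|\tau_{\nu,u}|\gtrsim r^{-1-\nu}$, such that whenever $x,y$ meet at $u$,
\[
\bra oX_\nu\ket o=\tau_{\nu,u}\,\sigma_u\sigma'_u,\qquad\nu\in\{0,1\}.
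\]
Separately, if $d=2$ and $\cV_y=\cV$, then $\norm Y\gtrsim r^{-2}$.
\end{lemma}
\begin{proof}
For a leaf $v$, put $f_v(z)=\bra o(z-A_x)^{-1}\ket v$ and $g_v(z)=\bra v(z+B_y)^{-1}\ket o$. By \eqref{eq:G}, $f_v=0$ unless $v\in\cV_x$, and $g_v=0$ unless $v\in\cV_y$. Thus $f_vg_v=0$ for $v\ne u$, while
\[
f_ug_u=\sigma_u\sigma'_uF,\qquad
F(z)=r^{-2}\prod_{j=0}^Lh_j(z),\qquad
h_j(z)=\frac{r_j^2}{(z-z_{u_j})^2-r_j^2}.
\]
Apply \eqref{eq:contour} with the cycle of Proposition~\ref{prop:cond}. For $\nu=0$, the root entry of the integrand is $\sum_vf_vg_v$. For $\nu=1$, we have $\bra vY=\bra v(\lambda_v^++B_y)^{-1}$, so the resolvent identity gives the integrand
\[
\sum_{v\text{ leaf}}f_v(z)\,\frac{g_v(\lambda_v^+)-g_v(z)}{z-\lambda_v^+}.
\]
The function $f_v(z)/(z-\lambda_v^+)$ has all its poles inside $\Gamma$ and is $O(|z|^{-2})$ at infinity, so its integral vanishes. The asserted identity follows, with
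\[
\tau_{\nu,u}=(-1)^\nu\sum_{l=0}^L\operatorname*{Res}_{z=\lambda_l}\frac{F(z)}{(z-\lambda_L)^\nu},
\qquad\lambda_l:=\lambda_{u_l}^+.
\]

\emph{Residues above the leaf.} From \eqref{eq:nested},
\[
\frac{16}{17}\le|h_j(\lambda_l)|\le\frac{16}{15}\quad(j<l),
\qquad
|h_j(\lambda_l)|\le\frac{2r_j^2}{r_l^2}\le1\quad(j>l).
\]
The residue of $h_l$ at $\lambda_l$ is $r_l/2$. For $l<L$, keeping the factor $j=L$ in the second bound gives $|\operatorname{Res}_{\lambda_l}F|\le(16/15)^L/r_l$. Also $|\lambda_l-\lambda_L|\ge r$ and $\sum_{l<L}1/r_l\le2\theta/r$. The terms $l<L$ therefore contribute at most
\[
2\theta(16/15)^Lr^{-1-\nu}=\tfrac1{50}(8/15)^Lr^{-1-\nu}.
\]

\emph{Residue at the leaf.} Put $H=\prod_{j<L}h_j$, so that $F(z)=H(z)/\bigl((z-\lambda_L)(z-\lambda_L+2r)\bigr)$. At $\lambda_L$ we have $|H|\ge(16/17)^L$ and
\[
|H'/H|\le\sum_{j<L}\frac8{3r_j}\le\frac{6\theta}r.
\]
The residue is $H/(2r)$ for $\nu=0$ and $H'/(2r)-H/(4r^2)$ for $\nu=1$. In both cases its modulus is at least $\frac15(16/17)^Lr^{-1-\nu}$. Hence $|\tau_{\nu,u}|\ge\frac16(16/17)^Lr^{-1-\nu}\gtrsim r^{-1-\nu}$.

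\emph{The norm of $Y$.} If all nodes are active in $y$, then every leaf $v$ satisfies
\[
|\bra vY\ket o|=|g_v(\lambda_v^+)|=\frac1{2r}\prod_{w\prec v}\frac{r_w}{|\lambda_v^+-\lambda_w^-|}\ge\frac{(4/5)^L}{2r}.
\]
For $d=2$ there are $k^{2L}\approx r^{-2}$ leaves, so $\norm{Y\ket o}\gtrsim r^{-2}$.
\end{proof}

\section{Factorization of query circuits}\label{sec:factor}
\subsection{A correlation bound}
Draw $(u,x,y)$ as follows. Choose a uniform leaf $u$. Set $s_v=s'_v=1$ on the path to $u$. At each other node choose $s_v$ uniformly and set $s'_v=1-s_v$. Choose all signs uniformly, with all choices independent. Then $x$ and $y$ meet at $u$. Put
\[
D=(m/2)^L\approx r^{-d}.
\]

\begin{lemma}[Correlation with inner products]\label{lem:corr}
Let $\phi_x$ and $\psi_y$ be vectors of norm at most one, indexed by all labels, and let $|\zeta_u|=1$ for each leaf $u$. Then
\[
\bigl|\E\,\zeta_u\sigma_u\sigma'_u\langle\phi_x,\psi_y\rangle\bigr|\le1/D.
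\]
\end{lemma}
\begin{proof}
Put $\widehat\phi_u(s)=\E_\sigma\,\sigma_u\phi_{(s,\sigma)}$ and define $\widehat\psi_u(s')$ in the same way. Parseval's identity gives $\sum_u\norm{\widehat\phi_u(s)}^2\le1$ for every $s$. Given $u$, the law of $s$ is the uniform law conditioned on $L$ bits, so its density is at most $2^L$. Therefore
\[
\E\norm{\widehat\phi_u(s)}^2\le\frac{2^L}{m^L}\,\E_{s\text{ uniform}}\sum_u\norm{\widehat\phi_u(s)}^2\le\frac1D.
\]
The same holds for $\widehat\psi_u(s')$. After averaging over the signs, the expectation in the statement equals $\E\,\zeta_u\langle\widehat\phi_u(s),\widehat\psi_u(s')\rangle$. Cauchy--Schwarz completes the proof.
\end{proof}

\subsection{Differentiating a circuit}
For a contraction $M$ and a partial isometry $W$, define the unitaries
\begin{gather*}
J(M)=\begin{bmatrix}M&(I-MM^*)^{1/2}\\(I-M^*M)^{1/2}&-M^*\end{bmatrix},\\
R_W(\delta)=\begin{bmatrix}\sin\delta\,W&I-(1-\cos\delta)WW^*\\I-(1-\cos\delta)W^*W&-\sin\delta\,W^*\end{bmatrix}.
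\end{gather*}
They encode $M$ and $\sin\delta\,W$. The map $J$ respects direct sums. The matrix $R_W(0)$ is independent of $W$, and $\norm{R_W'(0)}\le1$.

Write $[N]=\{1,\dots,N\}$. Call a family of unitaries $O(a,x)$, with $a\in[N]$, \emph{localized} if there are a fixed unitary $O^\circ$ and mutually orthogonal projectors $\Pi_a$ such that
\[
O(a,x)-O^\circ=\Pi_a\bigl(O(a,x)-O^\circ\bigr)\Pi_a.
\]

\begin{lemma}[Query inequality]\label{lem:query}
Let $O_1(a,x)$ and $O_2(b,y)$ be localized, and let $W_{ab}$ be partial isometries. Suppose a circuit $V$ makes at most $p$ queries in total to $O_1(a,x)$ and $O_2(b,y)$, and at most $q\ge1$ queries to $R_{W_{ab}}(\delta)$. Put $\alpha(\delta)=\bra{\mathrm{out}_a}V\ket{\mathrm{in}_b}$, where the two unit vectors depend only on their subscripts. Suppose that $0<\omega\le1$, that $|\tau_u|\ge\tau$ for each leaf $u$, and that
\[
|\beta\alpha(\delta)-\tau_u\sigma_u\sigma'_u\sin\delta|\le\eps\qquad(|\delta|\le\omega)
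\]
for all $a,b,u$ and all labels $x,y$ meeting at $u$. Then
\[
\tau\le q\left(\frac\beta D+\frac{2\beta p}{\sqrt N}+\frac{4\eps}\omega\right).
\]
\end{lemma}
\begin{proof}
The amplitude $\alpha$ is a trigonometric polynomial of degree at most $q$. By (P1),
\begin{equation}\label{eq:deriv}
|\beta\alpha'(0)-\tau_u\sigma_u\sigma'_u|\le4q\eps/\omega.
\end{equation}
The product rule gives
\[
\alpha'(0)=\sum_{j}\langle\phi_j,\dot R_j\psi_j\rangle,
\]
with at most $q$ terms. Here $\dot R_j$ is the derivative at zero of the $j$th query to $R$. It has norm at most one and is independent of the labels. The vector $\psi_j$ is obtained by applying the earlier part of the circuit to $\ket{\mathrm{in}_b}$. The vector $\phi_j$ is obtained by applying the adjoint of the later part to $\ket{\mathrm{out}_a}$. Both parts are taken at $\delta=0$.

Define $\psi_j^\circ$ like $\psi_j$, with $O_1^\circ$ in place of $O_1(a,x)$. Since $R_W(0)$ is independent of $W$, every state in this run depends only on $(b,y)$. Let $\chi_l$ be its state before the $l$th query to $O_1^\circ$. Replacing these queries one at a time gives
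\[
\norm{\psi_j-\psi_j^\circ}\le2\sum_l\norm{\Pi_a\chi_l}.
\]
For uniform $a$, orthogonality of the projectors gives $\E_a\norm{\Pi_a\chi_l}\le N^{-1/2}$.

Similarly, define $\phi_j^\circ$ with $O_2^\circ$ in place of $O_2(b,y)$. It depends only on $(a,x)$ and obeys the corresponding estimate for uniform $b$. For all fixed labels, it follows that
\[
\E_{a,b}\Bigl|\alpha'(0)-\sum_j\langle\phi_j^\circ,\dot R_j\psi_j^\circ\rangle\Bigr|\le\frac{2pq}{\sqrt N}.
\]

For fixed $a,b,j$, the vector $\phi_j^\circ$ depends only on $x$, and $\dot R_j\psi_j^\circ$ depends only on $y$. Choose $\zeta_u$ with $\zeta_u\tau_u=|\tau_u|$. Averaging over $a,b,u,x,y$ and applying Lemma~\ref{lem:corr} gives
\[
\bigl|\E\,\zeta_u\sigma_u\sigma'_u\alpha'(0)\bigr|\le\frac qD+\frac{2pq}{\sqrt N}.
\]
By \eqref{eq:deriv}, $\beta$ times the left side is at least $\tau-4q\eps/\omega$.
\end{proof}

\section{Lower bounds for the ordinary Sylvester equation}\label{sec:lower}
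\begin{theorem}[Normalization and query lower bounds]\label{thm:lower}
There are absolute constants $c,\kappa_0$ with the following property. Let $\kappa\ge\kappa_0$, put $\ell=2^{c\sqrt{\log_2\kappa}}$, and consider a solver in dimension $n$ with $q_A+q_B\le\sqrt n/\kappa^3$.
\begin{enumerate}[leftmargin=2em,label=(\alph*)]
\item If it solves $\cH$ with $\eps\le1$, then $\beta q_C\ge\kappa^2/\ell$.
\item If it solves $\cS$ with $\eps\le1/\kappa$, then $\beta q_C\ge\kappa^3/\ell$.
\item If it solves $\cK$ with $\eps\le1/\kappa$, then
\[
\beta\ge\kappa^2/\ell,\qquad\beta q_C\ge\kappa^3/\ell,\qquad\beta\min\{q_A,q_B\}\ge\kappa^4/\ell.
\]
\end{enumerate}
\end{theorem}
\begin{proof}
\emph{Parameters.} Take $d=1$ for (a) and $d=2$ otherwise. Every pair used below has its relevant conditioning parameters smaller than $k^{c_1}/r$, for an absolute constant $c_1\ge0$. Let $L$ be the largest integer for which $k^{c_1}/r\le\kappa$. Since $\log_2(k^{c_1}/r)=L^2+O(L)$, we have
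\[
1/r\le\kappa\lesssim1/r,\qquad L\le\sqrt{\log_2\kappa}.
\]
Thus $\ell$ absorbs every factor hidden in $\lesssim$.

From $\kappa\ge100k^L$ we get $|\cV|\le\kappa^2/4$ and $D\le\kappa^2/2$. The query hypothesis implies $n\ge\kappa^6$. Hence $N=\lfloor n/(2|\cV|)\rfloor$ is at least $n/\kappa^2$, and $2(q_A+q_B)/\sqrt N\le1/D$. With $p=q_A+q_B$, the conclusion of Lemma~\ref{lem:query} becomes
\begin{equation}\label{eq:master}
\tau\lesssim q\,(\beta r^d+\eps/\omega).
\end{equation}
The pair $A=B=I/\kappa$ belongs to all three classes. Taking $C=I/2$ shows that $\beta\ge\kappa/4-1$. In particular, $\beta\ge1$ and $\beta\gtrsim1/r$.

Identify a coordinate subspace of $\C^n$ with $\C^2\otimes\C^N\otimes\C^{\cV}$, and index its blocks by $\{0,1\}\times[N]$. Let $A_{a,x}$ equal $A_x$ on block $(0,a)$ and $\frac14I$ elsewhere. Let $B_{b,y}$ equal $B_y$ on block $(0,b)$ and $\frac14I$ elsewhere. We take $\ket{\mathrm{in}_b}=\ket{0,b,o}$ and $\ket{\mathrm{out}_a}=\ket{0,a,o}$, with all ancillas zero. An encoding with one ancilla is given an idle second ancilla.

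\smallskip
\emph{Parts (a) and (b).} For labels meeting at $u$, the pair $(A_{a,x},B_{b,y})$ belongs to the required class by Proposition~\ref{prop:cond}. Put $W_{ab}=\ket{0,a}\bra{0,b}\otimes P$ and supply the oracles
\[
U_A=J(A_{a,x}),\qquad U_B=J(B_{b,y}),\qquad U_C=R_{W_{ab}}(\delta),\qquad|\delta|\le1/2.
\]
The first two families are localized. The block of the solution in row $(0,a)$ and column $(0,b)$ is $\sin\delta\,X_0$. Lemma~\ref{lem:entry} and \eqref{eq:master} give
\[
r^{-1}\lesssim q_C(\beta r^d+\eps).
\]
In both parts, $\eps\le\kappa^{1-d}\le r^{d-1}\lesssim\beta r^d$. Therefore $\beta q_C\gtrsim r^{-1-d}$.

\smallskip
\emph{Part (c): normalization and queries to $C$.} The bound on $\beta q_C$ follows from (b), because $\cS\subseteq\cK$. Next take paddings of $Z$ and $B_y$ with $\cV_y=\cV$, placed in the same block, and take $C=I/2$. This pair is in $\cK$ by Proposition~\ref{prop:cond}(c), and the solution contains the block $Y/2$. Lemma~\ref{lem:entry} gives
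\begin{equation}\label{eq:betabig}
2\beta\ge\beta+\eps\ge\norm Y/2\gtrsim r^{-2}.
\end{equation}

\emph{Part (c): queries to $A$ and $B$.} Let $x,y$ again meet at $u$. Obtain $\widehat A_{a,x}$ from $A_{a,x}$ by putting $Z$ on every block $(1,a')$, $a'\in[N]$. Now put $W_{ab}=\ket{0,a}\bra{1,b}\otimes P$. For $|\delta|\le r$, consider
\[
A=\widehat A_{a,x}+\tfrac12\sin\delta\,W_{ab},\qquad
B=B_{b,y},\qquad
C=\tfrac12\ket1\bra0\otimes I\otimes I.
\]
All three matrices have norm at most $1/2$.

Split the rows of $X$ into those in the blocks $(1,a')$ and the rest. The Sylvester operator is block triangular for this splitting. In the Frobenius norm, its diagonal blocks have inverses of norm $\lesssim1/r$, by Proposition~\ref{prop:cond}(a) and (c). Its off-diagonal block has norm at most $r$. Hence $\kF(A,B)\lesssim1/r$, and the pair is in $\cK$.

In column $(0,b)$ of the solution, the block in row $(1,b)$ is $Y/2$. By \eqref{eq:XY}, the block in row $(0,a)$ is then $-\frac14\sin\delta\,X_1$.

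Let $U_A$ be the equal-weight linear combination of $J(2\widehat A_{a,x})$ and $R_{W_{ab}}(\delta)$, implemented with one selector qubit and two Hadamard gates. This is a two-ancilla unit block-encoding of $A$. Each query to it uses one query to each constituent, and the family $J(2\widehat A_{a,x})$ is localized. Take $U_B=J(B_{b,y})$ and $U_C=J(C)$, the latter being a fixed gate. Now \eqref{eq:master} applies with $q=q_A$ and $\omega=r$, and Lemma~\ref{lem:entry} gives
\[
r^{-2}\lesssim q_A(\beta r^2+\eps/r).
\]
By \eqref{eq:betabig}, $\eps/r\le1\lesssim\beta r^2$. Thus $\beta q_A\gtrsim r^{-4}$.

Finally, $X^*$ solves the equation with data $(B^*,A^*,C^*)$, and $\kF(B^*,A^*)=\kF(A,B)$. Running the solver on $(U_B^*,U_A^*,U_C^*)$ and taking its adjoint gives a solver with $q_A$ and $q_B$ exchanged. This proves the bound on $\beta q_B$.
\end{proof}

\begin{remark}[Diagonalizable inputs]
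The theorem remains true if $A$ and $B$ are promised to be diagonalizable, as in \cite{SLBB}. The active eigenvalues of a tree matrix are distinct, so all the pairs above are diagonalizable except in the last construction. There the bounds on $\norm A$, $\norm B$, and $\kF$ hold strictly. Unitaries whose encoded block has distinct eigenvalues are dense, because the discriminant is a nonzero real-analytic function on the unitary group. The guarantee of the solver therefore extends to those pairs by continuity.
\end{remark}

\section{Matching algorithms}\label{sec:upper}
\subsection{The half-plane regime}
The upper bounds for $\cH$ are special cases of the theorems of Wang and Liu.

\begin{proposition}[Specialization of {\cite[Theorems 6.9 and 6.10]{WL}}]\label{prop:WL}
For $0<\eps\le1$, the class $\cH$ has a solver with $\beta=O(\kappa^2)$, $q_C=O(1)$, and $q_A,q_B=O(\kappa\log(\kappa/\eps))$. If the circuit may depend on the exact resolvent profile, the normalization improves to $O(\kappa)$.
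\end{proposition}
\begin{proof}
The cited theorems require half-plane separation, an augmented matrix $\bigl[\begin{smallmatrix}A&C\\0&-B\end{smallmatrix}\bigr]$ of norm at most one, and a known resolvent bound for it on a strip. Here the Neumann series gives the bound $O(\kappa^2)$ on $|\operatorname{Re}z|\le1/(2\kappa)$.

The theorems use nodes $t_j=e^{jh}$, and we choose a sufficiently fine mesh $h\le1/\kappa$. If $r_A,r_B$ bound $(1+t_j)$ times the two resolvent norms at $\pm it_j$, the query counts are linear in $r_A,r_B$ up to a logarithm, and $\beta=O(r_Ar_B)$. We may take $r_A=r_B=3\kappa$.

With the exact profile, the normalization is instead four times a Riemann sum for \eqref{eq:overlap} in the variable $\log|t|$. The logarithm of the integrand is $O(\kappa)$-Lipschitz in this variable. The sum is therefore $O(\Theta)=O(\kappa)$.
\end{proof}

\subsection{A contour-free formula}
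For $\cK$, the solver does not know a separating contour. We integrate over the whole unit disc instead. Fix $\Lambda\ge1$, and put $A_z=zI-A$ and $B_z=zI+B$. For a square matrix $E$, define
\[
\sR(E)=\int_0^\Lambda E^*e^{-tEE^*}dt,\qquad
\sK(E)=\int_0^\Lambda e^{-tE^*E}e^{-(\Lambda-t)EE^*}dt.
\]
Since $(1-e^{-\Lambda x^2})/x\le\sqrt\Lambda$ for $x>0$, we have
\begin{equation}\label{eq:RK}
\begin{gathered}
E\sR(E)=I-e^{-\Lambda EE^*},\qquad\sR(E)E=I-e^{-\Lambda E^*E},\\
\norm{\sR(E)}\le\sqrt\Lambda,\qquad\norm{\sK(E)}\le\Lambda e^{-\Lambda\sigma_{\min}(E)^2}.
\end{gathered}
\end{equation}
With $d^2z$ denoting area measure, set
\[
\Phi(C)=\frac1\pi\int_{|z|\le1}\sK(A_z)\,C\,\sR(B_z)\,d^2z.
\]

\begin{lemma}[Approximation of the solution]\label{lem:dbar}
If $(A,B)\in\cK$, then $\norm{\Phi(C)-X}\le14\Lambda e^{-\Lambda/(2\kappa^2)}\norm X$. The same inequality holds in the Frobenius norm.
\end{lemma}
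\begin{proof}
Let $E$ be $A_z$ or $B_z$, and let $\bar\partial=\partial/\partial\bar z$. Then $\bar\partial E=0$ and $\bar\partial E^*=I$. Write $\sK_t$ for $\sK(E)$ with $t$ in place of $\Lambda$. Duhamel's formula gives
\[
\bar\partial\bigl(E^*e^{-tEE^*}\bigr)
=e^{-tEE^*}-E^*\int_0^te^{-sEE^*}Ee^{-(t-s)EE^*}ds
=e^{-tEE^*}-E^*E\,\sK_t=\partial_t\sK_t.
\]
Hence $\bar\partial\sR(E)=\sK(E)$. For large $|z|$, the matrix $\sR(A_z)$ is exponentially close to $(z-A)^{-1}$. Stokes' theorem and \eqref{eq:RK} therefore give
\[
\frac1\pi\int_\C\sK(A_z)\,d^2z=I,\qquad\sK(A_z)A_z=-\bar\partial e^{-\Lambda A_z^*A_z}.
\]
Substitute $C=XB_z-A_zX$ and integrate the second term by parts. This yields
\begin{equation}\label{eq:identity}
\frac1\pi\int_\C\sK(A_z)C\sR(B_z)\,d^2z
=X-\frac1\pi\int_\C\Bigl(\sK(A_z)Xe^{-\Lambda B_zB_z^*}+e^{-\Lambda A_z^*A_z}X\sK(B_z)\Bigr)d^2z.
\end{equation}

For unit vectors $v,w$, the Sylvester operator sends $vw^*$ to $vw^*B_z-A_zvw^*$. Minimizing over $v,w$ gives Varah's inequality \cite{Varah},
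\[
\sigma_{\min}(A_z)+\sigma_{\min}(B_z)\ge1/\kappa.
\]
The unit disc thus contributes at most $2\Lambda e^{-\Lambda/(2\kappa^2)}\norm X$ to the remainder in \eqref{eq:identity}. For $|z|\ge1$, both smallest singular values are at least $|z|/2$. The exterior therefore contributes at most $8e^{-\Lambda/4}\norm X$ to the remainder and at most $4\sqrt\Lambda e^{-\Lambda/4}\norm C$ to the left side. Since $\norm C\le\norm X$ and $\kappa\ge2$, these terms sum to at most the stated bound. Each estimate also holds when $X$ and $C$ are measured in the Frobenius norm.
\end{proof}

By (P2), all the functions $e^{-tx^2}$ with $0\le t\le\Lambda$ have even polynomial approximations on $[-2,2]$ with error $\eta$ and degree
\begin{equation}\label{eq:degree}
O\bigl(\sqrt{\Lambda\log(1/\eta)}+\log(1/\eta)\bigr).
\end{equation}
Take a fine Riemann sum of these polynomials in $t$ and multiply it by $x$. The result is an odd polynomial, of degree of the same order, within $3\Lambda\eta$ of $(1-e^{-\Lambda x^2})/x$. Applied to the singular values of $B_z^*$, it approximates $\sR(B_z)$ for $|z|\le1$.

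\begin{proposition}[Size of the solution]\label{prop:size}
Every pair in $\cK$ satisfies $\kop\le c_2\kappa^2\log\kappa$, for an absolute constant $c_2$.
\end{proposition}
\begin{proof}
Choose $\Lambda=O(\kappa^2\log\kappa)$ so that the relative error in Lemma~\ref{lem:dbar} is at most $1/4$. Replace $\sR(B_z)$ in $\Phi$ by a polynomial approximation of error $1/(4\Lambda)$ and degree $\Delta=O(\kappa\log\kappa)$. The resulting map $\Psi$ satisfies $\norm{\Psi(C)-X}\le\norm X/2$ in both norms. In particular, $\norm X\le2\norm{\Psi(C)}$, and $\Psi$ has norm at most $3\kappa/2$ with respect to the Frobenius norm.

Expanding the polynomial in $z$ and $\bar z$ writes $\Psi(C)$ as a sum of at most $(\Delta+1)^2$ terms $F_jCG_j$. For unit vectors $v,w$, the matrix $\Psi^*(vw^*)$ therefore has rank at most $(\Delta+1)^2$ and Frobenius norm at most $3\kappa/2$. Its trace norm is at most $\frac32(\Delta+1)\kappa$. Hence $|v^*\Psi(C)w|\le\frac32(\Delta+1)\kappa\norm C$, which proves the claim.
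\end{proof}

\subsection{Implementation and amplification}
\begin{theorem}[Solver under the Kronecker promise]\label{thm:upper}
For every $n$, every $\kappa\ge2$, and $0<\eps\le1$, the class $\cK$ has a solver with
\[
\beta=O\bigl(\kappa^3\log^{3/2}(\kappa/\eps)\bigr),\qquad
q_A,q_B=O\bigl(\kappa\log(\kappa/\eps)\bigr),\qquad q_C=1.
\]
\end{theorem}
\begin{proof}
By Lemma~\ref{lem:dbar} and Proposition~\ref{prop:size}, some $\Lambda=O(\kappa^2\log(\kappa/\eps))$ gives $\norm{\Phi(C)-X}\le\eps/3$. For $z$ uniform in the unit disc and $t$ uniform in $[0,\Lambda]$,
\[
\Phi(C)=8\Lambda^{3/2}\,\E_{z,t}\left[\frac{e^{-tA_z^*A_z}}2\cdot\frac{e^{-(\Lambda-t)A_zA_z^*}}2\cdot C\cdot\frac{\sR(B_z)}{2\sqrt\Lambda}\right].
\]
The integrand has a Lipschitz constant polynomial in $\Lambda$, uniformly in the inputs. We may therefore replace the expectation by a fixed finite average, at error $\eps/3$.

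Controlled on a register holding $(z,t)$, one query gives a unit block-encoding of $A_z/2$ or $B_z/2$. The three factors other than $C$ are singular value transformations by functions bounded by $1/2$. Implement their polynomial approximations by (P3), with phases controlled on the same register. Taking $\eta$ to be a small constant multiple of $\eps/\Lambda^2$ makes the total polynomial error at most $\eps/3$. The degree \eqref{eq:degree} is then $O(\kappa\log(\kappa/\eps))$. Multiplying the four encodings and averaging over the register gives normalization $8\Lambda^{3/2}$ and uses $U_C$ once.
\end{proof}

\begin{corollary}[Attainable tradeoffs]\label{cor:tradeoff}
For every $n$, every $\kappa\ge2$, and $0<\eps\le1$, there are solvers with the following costs.
\begin{enumerate}[leftmargin=2em,label=(\alph*)]
\item For $\cH$ and $2\kappa\le\beta\le\kappa^2$: $q_C=\widetilde O(\kappa^2/\beta)$ and $q_A,q_B=\widetilde O(\kappa^3/\beta)$.
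\item For $\cS$ and $2\kappa\le\beta\le\kappa^3$: $q_C=\widetilde O(\kappa^3/\beta)$ and $q_A,q_B=\widetilde O(\kappa^4/\beta)$.
\item For $\cK$ and $2c_2\kappa^2\log\kappa\le\beta\le\kappa^3$: the same query counts as in (b).
\end{enumerate}
\end{corollary}
\begin{proof}
Start from the uniform solver of Proposition~\ref{prop:WL} or from Theorem~\ref{thm:upper}, with error $\eps/2$ and normalization $\beta_0$. We may enlarge $\beta_0$ to be at least $\beta$. In each case $\beta\ge2\kop\ge2$, so the encoded approximation to $X$ has norm at most $\beta/2$. Amplify by $g=\beta_0/\beta$ using (P3), with error $\eps/(2\beta)$.
\end{proof}

\section{Discussion}\label{sec:discussion}
On $\cH$ and $\cS$, both the size of the solution and its sensitivity to $C$ are at most $\kappa$. The additional powers of $\kappa$ come from not knowing where the two spectra approach each other. The profile in the sign-embedding algorithm supplies this information. Without it, and with $q_C=O(1)$, the quadratic uniform normalization has the optimal exponent among dimension-free solvers.

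The lower bounds have three limitations. They are worst-case statements in large dimension, and they allow algorithms that spend about $\sqrt n$ queries examining the coefficients. They concern block-encoding input and output, and give no bound for estimating one prescribed entry of $X$. The cubic and quartic bounds are proved only for error at most $1/\kappa$. This last restriction is mild for algorithms whose cost is polylogarithmic in $1/\eps$.

Several questions remain. We have not determined whether the loss $2^{O(\sqrt{\log\kappa})}$ reflects a real saving available to algorithms. The optimal exponent of $\beta q_A$ on $\cH$ and $\cS$ is also open. Finally, the cubic instances have interleaved spectra in the plane. We do not know whether the cubic bound persists when the spectra lie in opposite half-planes and only the separation is promised.

\end{document}
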